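\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mst}{\mu_\star}
\newcommand{\ralt}{r_{\mathrm{alt}}}
\newcommand{\qpun}{q_{\mathrm{pun}}}
\newcommand{\hdr}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of the Traversal Theorem\\ for Incentivized Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why would a rational agent explore after seeing a history that she knows may be fabricated? Simchowitz and Slivkins proved that their Hidden Hallucination algorithm leads such agents through every reachable part of an unknown MDP, even when the MDP is randomized and the prior is correlated. We give a short, self-contained proof of this theorem, for the same algorithm and under the same hypotheses. We express an agent's failure to explore as a property of the history shown to her, with no reference to the true MDP. Honest histories rarely have this property, and a likelihood-ratio bound shows that fabricated ones rarely have it either. The proof also gives a better bound on the number of episodes.
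\end{abstract}

\section{Introduction}

Why would a rational agent explore after seeing a history that she knows may be fabricated? This question lies behind the work of Simchowitz and Slivkins \cite{SS} on incentives in reinforcement learning. A platform wants a sequence of myopic agents to explore an unknown Markov decision process (MDP), and it controls only what they are told. The \emph{Hidden Hallucination} algorithm of \cite{SS} gives most agents an honest record of some past episodes. Occasionally it substitutes a record in which the familiar part of the MDP looks worthless. The main theorem of \cite{SS} says that the recipients of these records eventually explore everything within reach. Its proof is long, and our purpose is to give a short one.

\hdr{Problem formulation.}
There are $S$ states, $A$ actions and $H$ stages. A \emph{triple} is an element $z=(x,a,h)$ of $[S]\times[A]\times[H]$. A \emph{model} $\mu$ assigns to each triple a next-state distribution $p_\mu(\cdot\mid z)$ and a reward distribution with mean $r_\mu(z)$. It also has an initial-state distribution $p_\mu(\cdot\mid 0)$. Rewards lie in a fixed countable subset of $[0,1]$, and all draws are independent. A \emph{policy} is a map $\pi:[S]\times[H]\to[A]$. Its expected total reward in $\mu$ is $V(\pi,\mu)\in[0,H]$.

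The true model $\mst$ is drawn once from a known prior. In episode $k$ the algorithm sends a signal $\sigma_k$ to a new agent, who knows $k$, the prior and the algorithm. She plays the policy $f_k(\sigma_k)$, where
\begin{equation}\label{eq:agent}
f_k(\sigma)\in\operatorname*{arg\,max}_{\pi}\ \E[\,V(\pi,\mst)\mid\sigma_k=\sigma\,]
\end{equation}
and ties are broken by a fixed rule. Thus each $f_k$ is a deterministic function, defined by induction on $k$. The algorithm observes her trajectory of states, actions and rewards.

A triple is \emph{$\rho$-reachable} if some policy visits it with probability at least $\rho$ in $\mst$. The goal, called \emph{traversal}, is to visit every such triple $n$ times.

\hdr{Challenges.}
Three models are involved when an agent sees a fabricated record. One generated the fake rewards, another is the model she imagines, and the third is the model in which she acts. The analysis in \cite{SS} relates all three. It shows that a posterior sample, given the fabricated record, tends to lie in a set of good models determined by $\mst$. From this it derives an average gap in value between exploring and non-exploring policies. It then converts the average gap into a small probability that the agent chooses an exploring policy.

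\hdr{Results and techniques.}
We prove the main theorem \cite[Theorem 4.4]{SS} in full, as Theorem~\ref{thm:main} below.\footnote{Statement numbers for \cite{SS} refer to the arXiv version of February 2023.} The new step is to judge exploration by the record alone. Say that a record is \emph{stalling} if, according to its own empirical frequencies, the familiar triples pay little, some policy often leaves them, and the agent's response seldom does. We can then study this fixed set of records as if the platform were always honest.

An agent who receives a stalling record would gain by switching to the policy that leaves, unless the empirical frequencies are inaccurate. Inaccurate frequencies are exponentially rare, so honest stalling records are too. Fabrication increases the probability of any set of records by at most a fixed factor. Hence fabricated records are rarely stalling.

This argument has no imagined model and needs no posterior concentration theorem. The canonical gap, the mean-canonical gap and posterior, and the conversion from an average gap to a probability all disappear. Five short lemmas take the place of some twenty auxiliary statements in \cite[Sections 3--4, Appendices B--C]{SS}. We quote only two textbook facts, Hoeffding's inequality and the coupling characterization of total variation. Because the agent is now shown to choose an exploring policy with high probability, the bound on the number of episodes also improves.

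\hdr{Discussion and limitations.}
The model, the algorithm and the parameters of the prior are all from \cite{SS}. As there, the number of episodes is inversely proportional to the probability that all mean rewards are small. For independent rewards this probability is typically exponentially small in $SAH$.

\hdr{Map of the paper.}
Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:basic} proves two general lemmas and illustrates them on deterministic MDPs. Section~\ref{sec:general} uses these two lemmas to prove the main theorem.

\subsection{Related Work}

The study of incentivized exploration began with \cite{KMP,CH}; see \cite[Ch.~11]{Sli} for a survey. Concealing rare exploration among many rounds of exploitation is due to \cite{MSS}. Hidden Hallucination and its analysis were reused for combinatorial semi-bandits in \cite{HNSW}. Later work treats linear and combinatorial actions \cite{Sel,SchS} and weakens the Bayesian assumptions \cite{RBR,CCS}. We know of no proof of the traversal theorem besides that of \cite{SS}, whose posterior concentration step builds on \cite{SelS}.

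We retain several ideas from \cite{SS} and reprove what we need. Lemma~\ref{lem:ratio} obtains their ledger hygiene and their description of the hallucinated law \cite[Lemma 3.5, Claim B.3]{SS} from a single formula. They too use the resulting change of measure, both for incentives and within their posterior concentration argument. Lemma~\ref{lem:agent} is a gap-free form of \cite[Proposition 3.7]{SS}. Bounding a value from below by the reward at the first under-explored triple is also their device. Our contribution is Definition~\ref{def:stall} and Lemma~\ref{lem:stall}, and the shorter route they allow.

The other ingredients are classical. The split into known and unknown triples, the comparison of nearby models and the counting of visits go back to \cite{KS,BT}. Controlling an empirical distribution by a union bound over subsets appears in \cite{WOSVW}, and drawing samples in advance is the ``reward tape'' of \cite{Sli}. Testing a best response against one deviation is the usual obedience argument of information design \cite{BM}.

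\section{The Algorithm: Hidden Hallucination}\label{sec:alg}

\hdr{Preliminaries: ledgers.}
The records shown to agents are called \emph{ledgers}. A ledger $\lambda$ is a finite list of policies, each with a trajectory that follows it, together with a set $U_\lambda$ of triples whose rewards have been erased. It is \emph{totally censored} if $U_\lambda$ contains every triple.

Let $\mathsf T_\mu(\lambda)$ be the product of the probabilities that $\mu$ assigns to the initial states and transitions in $\lambda$. Let $\mathsf R_\mu(\lambda)$ be the corresponding product over the unerased rewards. The \emph{canonical posterior} $\Pr_{\mathrm{can}}[\,\cdot\mid\lambda]$ is the prior reweighted by $\mathsf T_\mu(\lambda)\mathsf R_\mu(\lambda)$ and normalized. This would be the posterior if the policies and $U_\lambda$ had been fixed in advance. The prior enters the guarantees through
\begin{align*}
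\qpun(\eps)&=\inf_{\lambda\text{ totally censored}}\ \Pr_{\mathrm{can}}[\,r_{\mst}(z)\le\eps\text{ for all triples }z\mid\lambda\,],\\
\ralt&=\inf_{\lambda}\ \min_{z\in U_\lambda}\ \E_{\mathrm{can}}[\,r_{\mst}(z)\mid\lambda\,],
\end{align*}
where the infima run over ledgers whose normalizing constant is positive.

\hdr{Algorithm specification.}
The inputs are a punishment parameter $\eps>0$, a phase length $m\ge2$ and a target $n\ge1$. Each \emph{phase} consists of $m$ consecutive episodes, one of which is its \emph{hallucination episode}.

At the start of phase $\ell$, let $C$ be the totally censored ledger of the $\ell-1$ earlier hallucination episodes. A triple is \emph{fully explored} if it occurs at least $n$ times in $C$, and \emph{under-explored} otherwise. The \emph{honest ledger} $L$ lists the same episodes, with $U_L$ equal to the set of under-explored triples. Let $\mathcal M_C$ be the set of models whose mean reward is at most $\eps$ at every fully explored triple. Using fresh randomness, the algorithm proceeds as follows.
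\begin{enumerate}
\item Draw a model $\hat\mu$ from the law of $\mst$ given $C$ and the event $\mst\in\mathcal M_C$.
\item Form the \emph{hallucinated ledger} $\hat L$ from $L$ by replacing each unerased reward with an independent draw from the reward distribution of $\hat\mu$ at the same triple.
\item Choose the hallucination episode $k_\ell$ uniformly from the phase. Send $\hat L$ to agent $k_\ell$, and $L$ to the other $m-1$ agents.
\end{enumerate}
We suppress the dependence of $C$, $L$, $\hat\mu$ and $\hat L$ on $\ell$. A ledger $\lambda$ is \emph{feasible} in a phase if $\Pr[L=\lambda]>0$.

\section{Analysis: Two Lemmas and the Deterministic Case}\label{sec:basic}

The two lemmas below hold for randomized MDPs and arbitrary priors. In both, $q$ is any number with $0<q\le\qpun(\eps)$.

\subsection{The Likelihood of a Ledger}

\begin{lemma}[Likelihood ratio]\label{lem:ratio}
In every phase:
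\begin{itemize}
\item[(a)] $\E[\,r_{\mst}(z)\mid L=\lambda\,]\ge\ralt$ for every feasible $\lambda$ and every $z\in U_\lambda$;
\item[(b)] $\Pr[(\hat\mu,\hat L)\in\mathcal B]\le q^{-1}\,\Pr[(\mst,L)\in\mathcal B]$ for every measurable set $\mathcal B$ of model--ledger pairs.
\end{itemize}
\end{lemma}

\begin{proof}
The policy played in a hallucination episode is a function of that phase's totally censored ledger and fresh randomness. Its law given $\mst$ and the earlier phases therefore depends only on that ledger. Apply the chain rule to the first $\ell-1$ hallucination episodes, and sum over the erased rewards. If $c$ is the totally censored version of $\lambda$, and $U_\lambda$ is the set of triples under-explored in $c$, we get
\begin{equation}\label{eq:likelihood}
\Pr[\,L=\lambda\mid\mst=\mu\,]=g(c)\,\mathsf T_\mu(c)\,\mathsf R_\mu(\lambda).
\end{equation}
Here $g(c)$ is the product of the probabilities of the policy choices, and does not depend on $\mu$. Summing over the remaining rewards gives $\Pr[\,C=c\mid\mst=\mu\,]=g(c)\,\mathsf T_\mu(c)$.

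The factor $g(c)$ cancels in Bayes' rule, so the posteriors given $L$ and given $C$ are canonical. This proves (a), and shows that $\Pr[\,\mst\in\mathcal M_c\mid C=c\,]\ge q$. By the construction of $(\hat\mu,\hat L)$,
\[
\Pr[\hat\mu\in d\mu,\ \hat L=\lambda]
=\frac{\ind\{\mu\in\mathcal M_c\}}{\Pr[\,\mst\in\mathcal M_c\mid C=c\,]}\cdot\Pr[\mst\in d\mu,\ C=c]\;\mathsf R_\mu(\lambda).
\]
The fraction is at most $1/q$. The rest equals $\Pr[\mst\in d\mu,\ L=\lambda]$ by \eqref{eq:likelihood}. This proves (b).
\end{proof}

In particular, $\hat L$ is almost surely feasible.

\subsection{Analysis for a Single Agent}

Each agent's response is nearly optimal under the assumption that her ledger is honest.

\begin{lemma}[Near-optimality]\label{lem:agent}
For every episode $k$ of a phase, every feasible $\lambda$ and every policy $\pi$,
\[
\E\big[\,V(\pi,\mst)-V(f_k(\lambda),\mst)\ \big|\ L=\lambda\,\big]\le\frac{H}{q(m-1)}.
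\]
\end{lemma}

\begin{proof}
Let $D=V(\pi,\mst)-V(f_k(\lambda),\mst)$, so $D\ge-H$. Since $k_\ell$ is independent of $(\mst,L,\hat L)$, \eqref{eq:agent} gives
\[
0\ \ge\ m\,\E[D\,\ind\{\sigma_k=\lambda\}]\ =\ (m-1)\,\E[D\,\ind\{L=\lambda\}]+\E[D\,\ind\{\hat L=\lambda\}].
\]
By Lemma~\ref{lem:ratio}(b), the last term is at least $-(H/q)\,\Pr[L=\lambda]$. Rearranging proves the lemma.
\end{proof}

\subsection{Deterministic MDPs and Independent Priors}

These lemmas already yield the deterministic result \cite[Theorem 3.2]{SS}. We do not use it later.

\begin{theorem}
Suppose that $\mst$ is almost surely deterministic, and that its rewards are mutually independent and jointly independent of its transitions and initial state. Put $r_{\min}=\min_z\E[r_{\mst}(z)]$, $\eps=r_{\min}/2H$ and $\kappa=\min_z\Pr[r_{\mst}(z)\le\eps]$, and assume $r_{\min},\kappa>0$. Take $n=1$ and $m=\lceil6H\,r_{\min}^{-1}\kappa^{-SAH}\rceil$. Almost surely, each hallucination episode visits an under-explored triple as long as one is reachable. Hence all reachable triples are visited within $SAH\cdot m$ episodes.
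\end{theorem}

\begin{proof}
By independence, $\ralt=r_{\min}$ and we may take $q=\kappa^{SAH}$. The bound in Lemma~\ref{lem:agent} is then at most $r_{\min}/5$. The first phase is trivial. In a later phase, the value $\lambda$ of $\hat L$ determines whether and where each policy first enters $U_\lambda$, and all its rewards are at most $\eps$. Given $L=\lambda$, a policy that avoids $U_\lambda$ has value at most $H\eps=r_{\min}/2$. A policy that enters $U_\lambda$ has expected value at least $r_{\min}$, by Lemma~\ref{lem:ratio}(a). So the agent enters $U_\lambda$ whenever she can.
\end{proof}

\section{The General Case: Randomized MDPs and Arbitrary Priors}\label{sec:general}

\begin{theorem}\label{thm:main}
Fix any prior and any $\rho,\delta\in(0,1]$. Assume that $\ralt>0$, put $\eps=\rho\,\ralt/18H$, and let $0<q\le\qpun(\eps)$. Run Hidden Hallucination with punishment parameter $\eps$, phase length $m=1+\lceil1/(q\eps)\rceil$, and any target
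\begin{equation}\label{eq:n}
n\ \ge\ \frac{H^2}{\eps^2}\Big(S+4\ln\frac{3SAH}{\delta q\eps}\Big).
\end{equation}
With probability at least $1-\delta$, every $\rho$-reachable triple is visited in at least $n$ episodes $k\le K$, where
\[
K=\frac{10\,nSAH}{q\,\eps^2}=3240\cdot n\,q^{-1}\rho^{-2}\ralt^{-2}\,SAH^3.
\]
\end{theorem}

\begin{remark}
Take $q=\qpun(\eps)$. Then \cite[Theorem 4.4]{SS} asserts the same conclusion for
\[
n\ge c_1\,\rho^{-2}\ralt^{-2}H^4\Big(S+\ln\frac{SAH}{\delta\rho\,\ralt\,q}\Big),
\qquad K=c_2\,n\,q^{-1}\rho^{-3}\ralt^{-3}\,SAH^4,
\]
with unspecified absolute constants.\footnote{The arXiv version prints $q$ in place of $q^{-1}$ in $K$. This is a misprint: that bound would fall below $n$ for small $q$, and both the proof there and its corollary \cite[Theorem 4.2]{SS} have the reciprocal.} With $c_1=17\cdot18^2$ this condition on $n$ implies \eqref{eq:n}, and our $K$ is smaller by a factor of order $H/(\rho\,\ralt)$. To obtain fewer visits than \eqref{eq:n} permits, use the smallest target that it does permit. If the reward distributions are mutually independent and jointly independent of the transitions, we may take $\ralt=\min_z\E[r_{\mst}(z)]$ and $q=\min_z\Pr[r_{\mst}(z)\le\eps]^{SAH}$. This gives \cite[Theorem 4.2]{SS}.
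\end{remark}

The rest of the section proves Theorem~\ref{thm:main}. Note that $\ralt\le1$ and $\eps\le1/18$, and that the bound in Lemma~\ref{lem:agent} is now at most $H\eps$. Put
\[
\gamma=\eps/H,\qquad\beta=8\,SAH\,2^S e^{-2n\gamma^2}.
\]
Until Section~\ref{sec:finish} we fix a phase $\ell>n$.

\subsection{The Empirical Model of a Ledger}

Let $\lambda$ be feasible. For each triple $z\notin U_\lambda$, let $r_\lambda(z)$ be the average reward and $p_\lambda(\cdot\mid z)$ the empirical next-state distribution over the first $n$ occurrences of $z$ in $\lambda$. (By convention the state after stage $H$ is always $1$.) Let $p_\lambda(\cdot\mid0)$ be the empirical distribution of the first $n$ initial states. A model $\mu$ \emph{fits} $\lambda$ if
\[
|r_\mu(z)-r_\lambda(z)|\le\gamma\quad\text{and}\quad|p_\mu(B\mid z)-p_\lambda(B\mid z)|\le\gamma\ \text{ for all }B\subseteq[S]
\]
for every triple $z\notin U_\lambda$, and the second condition also holds for $z=0$.

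For $z\in U_\lambda$, let $e^\pi_\mu(z)$ be the probability that $z$ is the first triple of $U_\lambda$ that $\pi$ visits in $\mu$. The sum $e^\pi_\mu(U_\lambda)$ of these numbers is the probability that $\pi$ visits $U_\lambda$ at all. Define $e^\pi_\lambda$ in the same way from $p_\lambda$. This makes sense because no transition out of $U_\lambda$ is needed.

\begin{lemma}[Fit]\label{lem:fit}
(a) $\Pr[\,\mst\text{ does not fit }L\,]\le\beta$.

(b) If $\mu$ fits $\lambda$, then for every policy $\pi$ and every $\phi:U_\lambda\to[0,1]$,
\[
\Big|\sum_{z\in U_\lambda}\big(e^\pi_\mu(z)-e^\pi_\lambda(z)\big)\,\phi(z)\Big|\le\eps.
\]
\end{lemma}

\begin{proof}
(a) Given $\mst$, draw in advance an i.i.d.\ sequence of outcomes for each triple, and one of initial states. Let the hallucination episodes consume each sequence in order. This does not change the law of the process. Every empirical quantity of $L$ is now an average over the first $n$ terms of a sequence. There are at most $(SAH+1)(2^S+1)\le4\,SAH\,2^S$ such averages in all. By Hoeffding's inequality \cite{Hoe}, an average of $n$ i.i.d.\ variables in $[0,1]$ is more than $\gamma$ from its mean with probability at most $2e^{-2n\gamma^2}$. Take a union bound.

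(b) Run $\pi$ under $p_\mu$ and under $p_\lambda$, stopping on reaching $U_\lambda$. While the runs agree, their next states have laws within total variation $\gamma$, so they can be coupled to differ with probability at most $\gamma$. At most $H$ states are drawn, so the runs differ with probability at most $H\gamma=\eps$.
\end{proof}

\subsection{Stalling Ledgers}

\begin{definition}\label{def:stall}
A feasible ledger $\lambda$ is \emph{stalling} for agent $k$ if
\begin{itemize}
\item[(i)] $r_\lambda(z)\le2\eps$ for all triples $z\notin U_\lambda$;
\item[(ii)] $e^\pi_\lambda(U_\lambda)\ge\rho-\eps$ for some policy $\pi$; and
\item[(iii)] $e^{f_k(\lambda)}_\lambda(U_\lambda)\le2\eps$.
\end{itemize}
\end{definition}

The realization of $\mst$ plays no part in this definition. That is why the next bound will transfer from $L$ to $\hat L$.

\begin{lemma}[Stalling is rare]\label{lem:stall}
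For every episode $k$ of the phase, $\Pr[\,L\text{ is stalling for }k\,]\le\beta/4\eps$.
\end{lemma}

\begin{proof}
Fix a stalling $\lambda$ and a policy $\pi$ as in (ii). Put $Y=\sum_{z\in U_\lambda}e^\pi_\lambda(z)\,r_{\mst}(z)$, which lies in $[0,1]$. The weights $e^\pi_\lambda(z)$ are constants, so Lemma~\ref{lem:ratio}(a) gives
\begin{equation}\label{eq:Y}
\E[\,Y\mid L=\lambda\,]\ \ge\ (\rho-\eps)\,\ralt\ \ge\ 17H\eps.
\end{equation}

Suppose that $\mst$ fits $\lambda$. Counting only the reward at the first triple of $U_\lambda$, Lemma~\ref{lem:fit}(b) gives $V(\pi,\mst)\ge Y-\eps$. By (i), the mean rewards of $\mst$ outside $U_\lambda$ are at most $3\eps$. By (iii) and Lemma~\ref{lem:fit}(b), the policy $f_k(\lambda)$ visits $U_\lambda$ in $\mst$ with probability at most $3\eps$. Hence $V(f_k(\lambda),\mst)\le6H\eps$.

If $\mst$ does not fit $\lambda$, the difference of the two values is still at least $-H\ge Y-2H$. So in both cases
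\[
V(\pi,\mst)-V(f_k(\lambda),\mst)\ \ge\ Y-7H\eps-2H\cdot\ind\{\mst\text{ does not fit }\lambda\}.
\]
Take expectations given $L=\lambda$. The left side is at most $H\eps$ by Lemma~\ref{lem:agent}, so \eqref{eq:Y} forces
\[
\Pr[\,\mst\text{ does not fit }L\mid L=\lambda\,]\ \ge\ 4\eps.
\]
Multiply by $\Pr[L=\lambda]$, sum over all stalling $\lambda$, and apply Lemma~\ref{lem:fit}(a).
\end{proof}

Let $\pi_\ell=f_{k_\ell}(\hat L)$ be the policy played in the hallucination episode. Let $w_\ell=e^{\pi_\ell}_{\mst}(U_L)$ be its true probability of visiting an under-explored triple. Say that phase $\ell$ \emph{fails} if some under-explored triple is $\rho$-reachable and yet $w_\ell<\eps$.

\begin{lemma}[Progress]\label{lem:progress}
Each phase $\ell>n$ fails with probability at most $\beta/(q\eps)$.
\end{lemma}

\begin{proof}
Consider three events: $\mst$ fits $L$; $\hat\mu$ fits $\hat L$; and $\hat L$ is not stalling for $k_\ell$. By Lemmas~\ref{lem:fit}(a), \ref{lem:stall} and~\ref{lem:ratio}(b), their complements have probabilities at most $\beta$, $\beta/q$ and $\beta/(4q\eps)$. The last bound uses that $k_\ell$ is independent of $\hat L$. The three bounds sum to at most $\beta/(q\eps)$.

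Suppose that all three events hold and that some under-explored triple is $\rho$-reachable. Since $\hat\mu\in\mathcal M_C$ fits $\hat L$, the ledger $\hat L$ satisfies (i). The ledgers $L$ and $\hat L$ differ only in their rewards, so $e^\pi_{\hat L}=e^\pi_L$ for every $\pi$. By Lemma~\ref{lem:fit}(b), $e^\pi_{\hat L}(U_L)$ is therefore within $\eps$ of $e^\pi_{\mst}(U_L)$, and so $\hat L$ satisfies (ii). As $\hat L$ is not stalling, it violates (iii). Thus $w_\ell\ge e^{\pi_\ell}_{\hat L}(U_L)-\eps>\eps$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Put $N=nSAH$ and $J=\lceil4N/\eps\rceil$. Since $n+J\le5N/\eps$ and $m\le2/(q\eps)$, the first $n+J$ phases end by episode $K$. Suppose that some $\rho$-reachable triple has been visited fewer than $n$ times by then. It was under-explored in all these phases. Hence either one of the phases $n+1,\dots,n+J$ fails, or $w_\ell\ge\eps$ in all of them. We show that each event has probability at most $\delta/2$.

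For the first, Lemma~\ref{lem:progress}, the inequality $n\le\gamma^{-2}e^{n\gamma^2}$ and \eqref{eq:n} give the bound
\[
\frac{J\beta}{q\eps}
\ \le\ \frac{40\,(SAH)^2\,2^S}{q\,\eps^2}\;n\,e^{-2n\gamma^2}
\ \le\ \frac{40\,(SAH)^4\,2^S}{q\,\eps^4}\;e^{-n\gamma^2}
\ \le\ \frac{40}{81}\,\delta.
\]

For the second, let $X_\ell$ be the indicator that the hallucination episode of phase $\ell$ visits an under-explored triple. Each such episode raises a visit count that was below $n$, so $\sum_\ell X_\ell\le N$. Given $\mst$ and everything up to the choice of $\pi_\ell$, the mean of $2^{-X_\ell}$ is $1-w_\ell/2$. Conditioning on one phase at a time, we obtain
\[
2^{-N}\,\Pr[\,w_\ell\ge\eps\text{ for }n<\ell\le n+J\,]
\ \le\ \E\prod_{\ell=n+1}^{n+J}\ind\{w_\ell\ge\eps\}\,2^{-X_\ell}
\ \le\ (1-\eps/2)^J\ \le\ e^{-2N}.
\]
So the second event has probability at most $e^{-N}\le e^{-n}\le\delta/2$, by \eqref{eq:n}. \qed

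\section{Conclusions and Open Questions}

Incentives enter the proof through one inequality, Lemma~\ref{lem:agent}, tested against one alternative policy for each ledger. Fabrication enters through one likelihood ratio. Once a failure to explore is treated as a property of the ledger, what remains is the classical analysis of known and unknown triples.

We have not tried to optimize the threshold \eqref{eq:n}, and we do not know its best dependence on $H$ and $\rho\,\ralt$. The proof also leaves untouched the question raised in \cite{SS} of when incentivized traversal is possible in $\mathrm{poly}(SAH)$ episodes.

\end{document}
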